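\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\jx}{\langle\mathbf{x}\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator*{\esssup}{esssup}

\begin{document}

\title{Sharp interior H\"older exponents in time for coupled HJB-Isaacs equations with jumps and Lipschitz data}
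\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Li, Li and Wei represented the solution of a system of coupled Hamilton-Jacobi-Bellman-Isaacs equations with integral terms as the value function of a game, which is $\frac12$-H\"older continuous in time. We determine how far this exponent can be raised before the terminal time, under their assumptions and for coefficients that are also Lipschitz in time. Suppose that in regime $j$ the bound on the jump sizes, restricted to values above $r$, has first moment $O(r^{1-1/\theta_j})$, where $\frac12<\theta_j\le1$. Then the $i$-th component is locally H\"older continuous in time with exponent
$$\vartheta_i=1-\max_j3^{-d(i,j)}(1-\theta_j),$$
where $d$ is the distance in the coupling graph. For every graph and every $i$ with $\vartheta_i<1$, we construct an autonomous degenerate game, in a dimension depending on the graph, for which no larger exponent is valid. In particular, a regime without jumps can lose Lipschitz continuity through the coupling alone. We also show that interior Lipschitz continuity holds for all games with a given jump bound exactly when that bound is integrable, and we give a one-dimensional linear example that is nowhere H\"older continuous in time of any order above $\frac12$.
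\end{abstract}

\section{Introduction}

Fix a horizon $T>0$, compact metric spaces $U$ and $V$, and a set of regimes $\M=\{1,\dots,m\}$, $m\ge2$. This paper concerns the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_tW_i+\sup_{u\in U}\inf_{v\in V}\Big\{b_i\,DW_i+\tfrac12\tr(\sigma_i\sigma_i^*D^2W_i)+B^i_{u,v}W_i\\
&\hskip3.5cm+f_i\big(t,x,\W,DW_i\sigma_i,C^i_{u,v}W_i,u,v\big)\Big\}=0\quad\text{on }[0,T)\times\R^n,\\
&W_i(T,\cdot)=\Phi_i,\qquad i\in\M,
\end{aligned}\right.
\end{equation}
for $\W=(W_1,\dots,W_m)$. Here $b_i,\sigma_i$ depend on $(t,x,u,v)$, $\gamma_i$ depends on $(t,x,u,v,e)$, and
\begin{align*}
B^i_{u,v}W_i&=\int_E\big[W_i(t,x+\gamma_i)-W_i(t,x)-DW_i(t,x)\gamma_i\big]\nu(de),\\
C^i_{u,v}W_i&=\int_E\big[W_i(t,x+\gamma_i)-W_i(t,x)\big]\rho(x,e)\nu(de).
\end{align*}
Building on \cite{BBP,BHL,PPR}, Luo, Li, Li and Wei \cite{LLLW} showed that the lower value function of a zero-sum game with jumps and regime switching solves \eqref{sys}. Their Proposition 3.2 gives $\frac12$-H\"older continuity in time. The heat equation with terminal value $|x|$ shows that nothing better holds at $t=T$. Our purpose is to find the best exponent for $t<T$, regime by regime, when the coefficients are Lipschitz in time.

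For a single Bellman equation without jumps, Buckdahn, Cannarsa and Quincampoix \cite{BCQ} proved by a time change that the best exponent is $1$. Buckdahn, Huang and Li \cite{BHuL} extended this to recursive costs and obstacles. Jing \cite{Jing} obtained the same Lipschitz continuity for a finite L\'evy measure $\nu$, and left the case of a general $\nu$ open. We know of no earlier result that distinguishes between the components of a system. Our results are the following.

(i) We attach an exponent $\theta_j\in(\frac12,1]$ to the jumps of each regime, through condition $(\mathbf{H5})$ below. One can take $\theta_j=1$ for an integrable jump bound, and $\theta_j=1/\alpha$ for jumps of stable order $\alpha\in(1,2)$. With $d(i,j)$ the distance in the coupling graph, we prove that $W_i$ is locally H\"older continuous in $t<T$ with exponent
\begin{equation}\label{expo}
\vartheta_i:=1-\max_{j\in\M}3^{-d(i,j)}(1-\theta_j)
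\end{equation}
(Theorem \ref{upper}). The factor $3$ arises as follows. Absorbing a time shift $h$ into a window of length $s$ costs $h/\sqrt s$ through the diffusion, and $sh^a$ through a neighbouring regime of exponent $a$. The best $s$ gives $h^{(2+a)/3}$.

(ii) The condition on the jumps is necessary, for every $\nu$ and every jump bound. When it fails for some $\theta$, a linear equation in dimension one has a solution that is $\theta$-H\"older in time at no point (Theorem \ref{single}). So Jing's Lipschitz theorem does not extend to general L\'evy measures, and without a condition on the jumps the exponent $\frac12$ cannot be raised even at one point.

(iii) Our main result is that \eqref{expo} is attained for every coupling graph, whenever it is less than $1$ (Theorem \ref{main}). For instance, take a chain of regimes in which only the first has jumps, of order $\frac32$. The best exponents along the chain are $\frac23,\frac89,\frac{26}{27},\dots$. The examples are autonomous. They use both players and a degenerate diffusion, and their dimension grows with the length of the chain.

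The proof of (i) is an analytic form of the time change of \cite{BCQ}, combined with a continuous dependence argument of the kind used in \cite{JK1,ACJ}. Lacunary L\'evy measures as in (ii) are classical; see Orey \cite{Orey}. In (iii) we use two known ideas. A martingale moving tangentially to spheres has a deterministic radius, as in the representations of curvature flows by Soner and Touzi \cite{ST} and Kohn and Serfaty \cite{KS}. And an equation can be built from its intended solution by checking a condition on pairs of points, as in Nadirashvili and Vl\u{a}du\c{t} \cite{NV}.

Section 2 sets out the assumptions and the game. Section 3 proves the regularity theorem, and Section 4 constructs the examples. A standard lemma on doubling of variables is proved in the Appendix.

\section{Preliminaries}

\subsection{Notations and assumptions}

Let $E$ be a Euclidean space with the origin removed, put $\bar e=1\wedge|e|$, and let $\nu$ be a measure on $E$ with $\int_E\bar e^2\nu(de)<\infty$. We usually omit the controls $(u,v)$. The following conditions are to hold for some $L>0$, uniformly in all omitted variables and in $i\in\M$.

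\begin{description}
\item[$(\mathbf{H1})$] The functions $b_i,\sigma_i,\gamma_i$ are measurable, and continuous in $(t,x,u,v)$. The functions $b_i,\sigma_i$ are $L$-Lipschitz in $x$. For a measurable $\kappa_i$ with $0\le\kappa_i(e)\le L\bar e$,
$$|\gamma_i(t,x,e)-\gamma_i(t,x',e)|\le\kappa_i(e)|x-x'|,\qquad|\gamma_i(t,0,e)|\le\kappa_i(e).$$
\item[$(\mathbf{H2})$] The function $f_i(t,x,a,z,k,u,v)$ is continuous, and $L$-Lipschitz in $(x,a,z,k)$. The function $\Phi_i$ is $L$-Lipschitz. The weight $\rho$ is measurable, $0\le\rho(x,e)\le L\bar e$, and $|\rho(x,e)-\rho(x',e)|\le L\bar e|x-x'|$.
\item[$(\mathbf{H3})$] The function $f_i$ is nondecreasing in $k$ and in each $a_j$, $j\ne i$.
\end{description}
These are the assumptions of \cite[Section 4]{LLLW}. We add two more.
\begin{description}
\item[$(\mathbf{H4})$] The functions $b_i,\sigma_i$ are Lipschitz in $t$ with constant $L(1+|x|)$, $\gamma_i$ with constant $L\bar e(1+|x|)$, and $f_i$ with constant $L(1+|x|+|a|+|z|+|k|)$.
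\item[$(\mathbf{H5})$] For some $\theta_i\in(\frac12,1]$,
$$G_i(r):=\int_{\{\kappa_i>r\}}\kappa_i\,d\nu\le Lr^{1-1/\theta_i},\qquad0<r\le1.$$
\end{description}
For $\theta_i=1$, $(\mathbf{H5})$ says that $\kappa_i\in L^1(\nu)$. By Fubini's theorem, $(\mathbf{H5})$ implies that $\kappa_i\in L^p(\nu)$ for every $p>1/\theta_i$, and that
\begin{equation}\label{fub}
\int_E\Big(\frac{\kappa_i}{\eps}\wedge\frac{\kappa_i^2}{\eps^2}\Big)d\nu=\eps^{-2}\int_0^\eps G_i(r)dr\le C\eps^{-1/\theta_i},\qquad0<\eps\le1.
\end{equation}

A \emph{coupling graph} for \eqref{sys} is a directed graph on $\M$, without loops, such that $f_i$ does not depend on $a_j$, $j\ne i$, unless there is an edge $i\to j$. We write $d(i,j)$ for the length of a shortest directed path from $i$ to $j$. Thus $d(i,i)=0$, and we set $3^{-d(i,j)}=0$ if there is no such path.

\subsection{The game and its viscosity solutions}

We recall the game of \cite{LLLW}. Fix $\lambda\in(0,\frac1{(m-1)T})$. Take a Brownian motion $B$, a Poisson random measure $\mu$ of intensity $ds\,\nu(de)$, and Poisson processes $N(1),\dots,N(m-1)$ of rate $\lambda$, all independent. The regime $N_s^{t,i}$ starts from $i$ at time $t$ and increases by $l$, modulo $m$, at each jump of $N(l)$. The state and the payoff solve
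\begin{align*}
dX_s&=b\,ds+\sigma\,dB_s+\int_E\gamma\,\tilde\mu(ds,de),\\
dY_s&=-f\Big(s,X_s,\mathbf Y_s,Z_s,\int_EK_s\rho\,d\nu,u_s,v_s\Big)ds+Z_sdB_s+\sum_{l=1}^{m-1}H_s(l)dN_s(l)+\int_EK_s\tilde\mu(ds,de),
\end{align*}
with $X_t=x$ and $Y_T=\Phi(X_T)$. All coefficients are those of the current regime. The vector $\mathbf Y_s$ has the entry $Y_s$ at position $N^{t,i}_s$ and the entry $Y_s+H_s(l)$ at position $N^{t,i}_s+l$. The lower and upper value functions are
$$W_i(t,x)=\essinf_\beta\esssup_uY_t^{u,\beta(u)},\qquad U_i(t,x)=\esssup_\alpha\essinf_vY_t^{\alpha(v),v},$$
where $u,v$ run over controls and $\alpha,\beta$ over nonanticipative strategies.

\begin{definition}\label{visc}
A viscosity solution of \eqref{sys} is a continuous function $\W$ of linear growth, with $W_i(T,\cdot)=\Phi_i$, having the following property. Let $\varphi$ be smooth and let $W_i-\varphi$ have a local maximum (resp.\ minimum) at a point of $(0,T)\times\R^n$. In the $i$-th equation, replace the derivatives of $W_i$, and its increments for $|e|<\delta$, by those of $\varphi$. Then the left-hand side is nonnegative (resp.\ nonpositive) at that point for all small $\delta>0$.
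\end{definition}

A solution of linear growth in the sense of \cite[Definition 4.1]{LLLW} has this property. We use the next result only to identify viscosity solutions with value functions.

\begin{theorem}[{\cite[Theorems 4.1 and 4.4]{LLLW}}]\label{rep}
Under $(\mathbf{H1})$--$(\mathbf{H3})$, the lower value function is a viscosity solution of \eqref{sys}. The upper value function is a viscosity solution of the system with $\inf_v\sup_u$ in place of $\sup_u\inf_v$.
\end{theorem}

We shall compare two viscosity solutions $\W^1,\W^2$ run at different speeds. Given $t_1\in(0,T]$ and $c_1,c_2\in[\frac12,1]$, put
\begin{equation}\label{clock}
t^l=t_1-c_l(t_1-t)\quad(l=1,2),\qquad w_i(t,\x)=W^1_i(t^1,x^1)-W^2_i(t^2,x^2),\qquad\x=(x^1,x^2).
\end{equation}

\begin{lemma}\label{double}
Assume $(\mathbf{H1})$--$(\mathbf{H3})$. Let $\phi$ be smooth, and let $w_i-\phi$ have a local maximum at $(t,\x)$, with $0<t<t_1$. Write $b^l,\sigma^l,\gamma^l,\rho^l$ for the coefficients of regime $i$ at $(t^l,x^l)$, and put
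$$p^1=D_{x^1}\phi,\quad p^2=-D_{x^2}\phi,\quad K^l=W^l_i(t^l,x^l+\gamma^l)-W^l_i(t^l,x^l),\quad k^l=\int_{|e|\ge\delta}K^l\rho^l\,d\nu.$$
Then $0\le\partial_t\phi+\liminf_{\delta\downarrow0}\sup_{u,v}(I_1+I_2+I_3)$, where
\begin{align*}
I_1&=D\phi\cdot(c_1b^1,c_2b^2)+\tfrac12\tr(\Sigma\Sigma^*D^2\phi),\qquad\Sigma=\binom{\sqrt{c_1}\,\sigma^1}{\sqrt{c_2}\,\sigma^2},\\
I_2&=\int_{|e|\ge\delta}\big[c_1(K^1-p^1\gamma^1)-c_2(K^2-p^2\gamma^2)\big]d\nu,\\
I_3&=c_1f^1-c_2f^2,\qquad f^l=f_i\big(t^l,x^l,\W^l(t^l,x^l),p^l\sigma^l,k^l\big).
\end{align*}
\end{lemma}

This is a variant of the nonlocal maximum principles of \cite{JK2,BI}. Its proof is in the Appendix.

\section{Time regularity of the value functions}

\begin{theorem}\label{upper}
Assume $(\mathbf{H1})$--$(\mathbf{H5})$, and define $\vartheta_i$ by \eqref{expo}. Then \eqref{sys} has at most one viscosity solution $\W$. For every $\delta>0$ there are $C,q$ such that, for $i\in\M$, $x,x'\in\R^n$ and $t,t'\in[0,T-\delta]$,
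$$|W_i(t,x)-W_i(t',x')|\le C(1+|x|+|x'|)^q\big(|x-x'|+|t-t'|^{\vartheta_i}\big).$$
\end{theorem}

\begin{remark}
The weight cannot be omitted. Take $n=1$, $\nu$ the unit mass at $1$, $b_i=\gamma_i=-x$, $\sigma_i=0$, $\rho=1+\sin x$, $f_i=k$ and $\Phi_i=x$. The solution is $W_i=xe^{-(2+\sin x)(T-t)}$, whose gradient is unbounded. So the Lipschitz bound of \cite[Lemma 3.1]{LLLW} needs a growth factor when $\rho$ depends on $x$ and $\gamma_i$ is unbounded. This section does not use that bound, and in Section 4 we have $\rho=0$.
\end{remark}

The proof requires a test function and a comparison estimate. Fix $q_0>1$ with $2-2/q_0>1/\theta_i$ for all $i$, so that $\kappa_i^{1-1/q_0}\in L^2(\nu)$. For $q\ge q_0$ and $0<\eps\le1$, set
$$\jx=(1+|\x|^2)^{1/2},\qquad\Delta=\big(|x^1-x^2|^2+\eps^2\jx^2\big)^{1/2},\qquad\psi(\x)=\Delta\jx^q.$$
We measure a displacement $\xi=(\xi^1,\xi^2)$ at $\x$ by $\|\xi\|=|\xi^1-\xi^2|/\Delta+|\xi|/\jx$.

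\begin{lemma}\label{psi}
For each $L'>0$ there is $C$, independent of $\eps$ and $\x$, such that $|D\psi\cdot\xi|\le C\psi\|\xi\|$ and $|\xi^*D^2\psi\,\xi|\le C\psi\|\xi\|^2$. If moreover $|\xi|\le L'\jx$, then
$$|\psi(\x+\xi)-\psi|\le C\psi\|\xi\|,\qquad|\psi(\x+\xi)-\psi-D\psi\cdot\xi|\le C\psi\,\big(\|\xi\|\wedge\|\xi\|^2\big).$$
\end{lemma}

\begin{proof}
The numbers $\Delta$ and $\jx$ are the Euclidean norms of $(x^1-x^2,\eps\x,\eps)$ and $(\x,1)$. Hence $\psi(\x+\xi)/\psi(\x)=|a+\eta|\,|a'+\eta'|^q$, where $a,a'$ are unit vectors and $\eta,\eta'$ are linear in $\xi$. Also $|\eta|\le\|\xi\|$ and $|\eta'|=|\xi|/\jx\le\|\xi\|$. This function of $(\eta,\eta')$ has bounded first and second derivatives for $|\eta|,|\eta'|\le\frac12$. For $|\eta'|\le L'$ it differs from $1$ by at most $C(|\eta|+|\eta'|)$. The four estimates follow.
\end{proof}

\begin{proposition}\label{compare}
Assume $(\mathbf{H1})$--$(\mathbf{H5})$, and use the notation \eqref{clock}. Let $0\le t_0<t_1$, $s=t_1-t_0$, $h=s|c_1-c_2|$, $I\subset\M$ and $M\ge1$. Suppose that, for all $i\in I$,
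\begin{enumerate}
\item[\rm(a)] $h\le M\eps\sqrt s$ and $h\le M\eps^{1/\theta_i}$;
\item[\rm(b)] $|w_i(t_1,\cdot)|\le M\psi$;
\item[\rm(c)] $|w_j|\le M\psi/s$ on $[t_0,t_1]\times\R^{2n}$ whenever $i\to j$ and $j\notin I$.
\end{enumerate}
Then $|w_i|\le C\psi$ on $[t_0,t_1]\times\R^{2n}$ for all $i\in I$. The constant $C$ depends only on the data, $q$, $M$ and the growth bounds of $\W^1,\W^2$.
\end{proposition}

\begin{proof}
By symmetry it suffices to bound $w_i$ from above. For $K,\iota>0$ let
$$g(t)=e^{K(t_1-t)/s}\Big(1+\frac{\iota}{t-t_0}\Big),\qquad\Lambda=\sup\Big\{\frac{w_i(t,\x)}{g(t)\psi(\x)}:\ i\in I,\ t_0<t\le t_1,\ \x\in\R^{2n}\Big\}.$$
Suppose that $\Lambda>M$. The quotient tends to $0$ as $|\x|\to\infty$ or $t\downarrow t_0$. By (b), the supremum is therefore attained at some $(i,t,\x)$ with $t_0<t<t_1$. Put $\phi=\Lambda g\psi$. Then $w_j\le\phi$ everywhere for $j\in I$, with equality at $(i,t,\x)$.

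We estimate the terms of Lemma \ref{double} at this point, with constants independent of $\Lambda,K,\iota,\delta,u,v$. We use throughout that
$$\eps\jx\le\Delta\le\psi\le\phi,\qquad|t^1-t^2|\le h\le C\eps,\qquad\frac{|c_1-c_2|}{\eps}\le\frac M{\sqrt s},\qquad s\le T.$$

\emph{Step 1: the local terms.} If $\xi$ is $(c_1b^1,c_2b^2)$ or a column of $\Sigma$, then $|\xi|\le C\jx$ and
$$|\xi^1-\xi^2|\le C|x^1-x^2|+C(h+|c_1-c_2|)\jx.$$
Thus $\|\xi\|\le C/\sqrt s$, and Lemma \ref{psi} gives $I_1\le C\phi/s$.

\emph{Step 2: the jumps.} Since the maximum is global, the numbers $K^1-K^2$, $K^1$ and $-K^2$ are at most $\phi(t,\x+\xi)-\phi(t,\x)$ for $\xi=(\gamma^1,\gamma^2)$, $(\gamma^1,0)$ and $(0,\gamma^2)$, respectively. Moreover,
\begin{equation}\label{norms}
\|(\gamma^1,\gamma^2)\|\le C\bar e,\qquad\|(\gamma^1,0)\|+\|(0,\gamma^2)\|\le C\kappa_i\jx/\Delta\le C\kappa_i/\eps.
\end{equation}
With $J^l=K^l-p^l\gamma^l$, the integrand of $I_2$ equals
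$$(c_1\wedge c_2)(J^1-J^2)+(c_1-c_2)^+J^1-(c_2-c_1)^+J^2.$$
Lemma \ref{psi}, \eqref{fub} and (a) now give $I_2\le C\phi\big(1+\frac hs\eps^{-1/\theta_i}\big)\le C\phi/s$.

\emph{Step 3: the driver.} By Lemma \ref{psi} and \eqref{norms}, for some constant $C_1$,
$$|p^1\sigma^1-p^2\sigma^2|\le C_1\phi,\qquad|p^l\sigma^l|\le C_1\phi/\eps,\qquad k^1\le C_1\phi/\eps,\qquad k^2\ge-C_1\phi/\eps.$$
Next,
$$K^1\rho^1-K^2\rho^2\le(\rho^1\wedge\rho^2)(K^1-K^2)+|\rho^1-\rho^2|\max\{K^1,-K^2,0\}.$$
The first term is at most $C\bar e^2\phi$. Linear growth gives $|K^l|\le C\jx$. Together with \eqref{norms}, this bounds the second term by
$$C\bar e\,\Delta\jx\min\{1,\kappa_i\phi/\Delta\}\le C\bar e\,\Delta\jx(\kappa_i\phi/\Delta)^{1-1/q_0}\le C\bar e\,\kappa_i^{1-1/q_0}\phi,$$
because $\phi/\Delta\ge\jx^{q_0}$. Integrating, we get $k^1-k^2\le C\phi$.

Truncate $k^1$ and $k^2$ to the interval $[-C_1\phi/\eps,C_1\phi/\eps]$. This can only increase $k^1$ and decrease $k^2$, so by $(\mathbf{H3})$ it can only increase $I_3$. It also preserves the bound $k^1-k^2\le C\phi$. After truncation, $|f^l|\le C\phi/\eps$, and $(\mathbf{H2})$--$(\mathbf{H4})$ give
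$$f^1-f^2\le C\phi+\frac{Ch\phi}{\eps}+C|w_i|+C\sum_{j:\,i\to j}w_j^+\le\frac{C\phi}{s}.$$
Here we used $w_i=\phi$, $w_j\le\phi$ for $j\in I$, and (c). Hence $I_3=c_1(f^1-f^2)+(c_1-c_2)f^2\le C\phi/s$.

\emph{Step 4: conclusion.} Lemma \ref{double} yields $0\le\partial_t\phi+C_2\phi/s\le(C_2-K)\phi/s$. This is false for $K=C_2+1$. So $\Lambda\le M$, and letting $\iota\downarrow0$ gives $w_i\le Me^K\psi$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{upper}.}

\emph{Step 1: uniqueness and spatial regularity.} Apply Proposition \ref{compare} on $[0,T]$ with $I=\M$, $c_1=c_2=1$ and $q=q_0$, and let $\eps\downarrow0$. We obtain
\begin{equation}\label{lip}
|W^1_i(t,x^1)-W^2_i(t,x^2)|\le C|x^1-x^2|\jx^{q_0}.
\end{equation}
This proves uniqueness and the estimate in $x$. From now on $\W^1=\W^2=\W$, and (b) holds at every $t_1$ by \eqref{lip}.

Say that a regime $j$ \emph{has exponent} $a$ if for each $\delta>0$ there are $C,q$ with
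$$|W_j(t+h,x)-W_j(t,x)|\le C(1+|x|)^qh^a\qquad\text{for }0\le t<t+h\le T-\delta.$$
By linear growth, only small $h$ matter. Below we take $t_0=t$, $c_1=1$ and $c_2=1-h/s$. The conclusion of Proposition \ref{compare} at $(t_0,x,x)$ then bounds this increment by $C\eps(1+|x|)^{q+1}$.

\emph{Step 2: a first exponent.} Fix $i$. Let $I_*$ be the set of regimes reachable from $i$, and let $\theta_*=\min_{j\in I_*}\theta_j$. For $I=I_*$, condition (c) is void. The choice $s=\delta$, $\eps=h^{\theta_*}$ shows that every regime in $I_*$ has exponent $\theta_*$.

\emph{Step 3: the gain along an edge.} Suppose that all $j'$ with $j\to j'$ have exponent $a\in(\frac12,1]$. Take
$$I=\{j\},\qquad s=\tfrac\delta2h^{2(1-a)/3},\qquad\eps=h^{\min\{\theta_j,(2+a)/3\}}.$$
For small $h$ we have $2h\le s\le\delta/2$. Both $h/\sqrt s$ and $sh^a$ are constant multiples of $h^{(2+a)/3}$. Thus (a) holds. Condition (c) holds for large $q$, by \eqref{lip} and the assumed estimate on $[0,T-\delta/2]$. So $j$ has exponent $\min\{\theta_j,(2+a)/3\}$.

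\emph{Step 4: iteration.} By \eqref{expo}, $\vartheta_j\le\theta_j$, and $\vartheta_j\le(2+\vartheta_{j'})/3$ whenever $j\to j'$. Induction on $k$ therefore shows that each $j\in I_*$ has exponent $\min\{\vartheta_j,1-3^{-k}(1-\theta_*)\}$. For $j=i$ and $k=m$, this minimum is $\vartheta_i$.\qed

\section{Optimality of the exponents}

\subsection{A regime with jumps}

In this subsection we fix $\nu$ and a measurable function $\kappa$ with $0\le\kappa\le L\bar e$, and we put $G(r)=\int_{\{\kappa>r\}}\kappa\,d\nu$.

\begin{theorem}\label{single}
Suppose that, for small $h>0$, $\varpi(h)\ge h$ and $\varpi(h)/\sqrt h$ is nondecreasing. Suppose also that
$$\limsup_{h\downarrow0}\frac{h\,G(\varpi(h))}{\varpi(h)}=\infty.$$
Then there are a measurable $\gamma:E\to\R$ with $0\le\gamma\le\kappa$ and a bounded Lipschitz $\Phi:\R\to\R$ with the following property. For $b_i=\sigma_i=f_i=\rho=0$, $\gamma_i=\gamma$ and $\Phi_i=\Phi$, the value function satisfies
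$$\limsup_{h\downarrow0}\frac{|W_i(t+h,x)-W_i(t,x)|}{\varpi(h)}=\infty\qquad\text{at every }(t,x)\in[0,T)\times\R.$$
\end{theorem}

Jumps in a lattice leave a function with that period unchanged, while their compensator translates it at high speed. The next lemma arranges this at infinitely many scales.

\begin{lemma}\label{lattice}
Let $G(0+)=\infty$ and $r_k\downarrow0$. After passing to a subsequence, there are $z_k\in(r_k/2,r_k]$ and a measurable $\gamma$ with $0\le\gamma\le\kappa$ such that
$$\zeta_k=\int_E\Big(1-e^{2\pi\ii\gamma/z_k}+\frac{2\pi\ii\gamma}{z_k}\Big)d\nu\qquad\text{and}\qquad\omega_k=\im\zeta_k$$
satisfy $0\le\re\zeta_k\le1$ and $G(r_k)/r_k\le\omega_k\le14\,G(r_k)/r_k$.
\end{lemma}

\begin{proof}
Start with $s_1=1$. Given $s_k$, select $r_k<s_k$ with $G(r_k)\ge2\max\{G(s_k),r_k\}$. Let $z_k$ be the power of $2$ in $(r_k/2,r_k]$. Then choose $s_{k+1}\in(0,z_k)$ with $(2\pi/z_k)^2\int_{\{\kappa\le s_{k+1}\}}\kappa^2d\nu\le1$.

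Put $\gamma=z_k\lfloor\kappa/z_k\rfloor$ on $\{r_k<\kappa\le s_k\}$, and $\gamma=0$ outside these sets. On each of them $\gamma\ge\kappa/2$. Therefore $g_k=\int_{\{\kappa>r_k\}}\gamma\,d\nu$ lies in $[G(r_k)/4,G(r_k)]$. We have $\gamma\in z_k\mathbb Z$ on $\{\kappa>r_k\}$, and $\gamma=0$ on $\{s_{k+1}<\kappa\le r_k\}$. Hence $|\zeta_k-2\pi\ii g_k/z_k|\le1$. Since clearly $\re\zeta_k\ge0$, the bounds follow.
\end{proof}

We record a consequence. If $t+2\pi/\omega_k\le T$ and $c\in\mathbb C$, there is $h\in(0,2\pi/\omega_k]$ such that
\begin{equation}\label{osc}
\big|\re\big(ce^{-(T-t-h)\zeta_k}\big)-\re\big(ce^{-(T-t)\zeta_k}\big)\big|\ge e^{-T}|c|.
\end{equation}
Indeed, the argument of $ce^{-(T-t-h)\zeta_k}$ makes a full turn as $h$ varies. So this number can be made real, with either sign.

\medskip
\noindent\textbf{Proof of Theorem \ref{single}.}
Choose $h_k\downarrow0$ such that $r_k=\varpi(h_k)$ satisfies $M_k:=h_kG(r_k)/r_k\to\infty$. Then $G(r_k)\ge M_k\to\infty$, and Lemma \ref{lattice} applies. Keeping $\gamma$ fixed, pass to a further subsequence such that
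$$M_k\ge8^k,\qquad z_{k+1}\le2^{-k}z_k,\qquad G(r_k)\ge4^k\sum_{j<k}z_j|\zeta_j|.$$
Let $\Phi(x)=\sum_k2^{-k}z_k\cos(2\pi x/z_k)$, which is bounded and Lipschitz. The payoff does not depend on the controls, and the L\'evy--Khintchine formula gives
$$W_i(t,x)=\mathbb E\,\Phi\Big(x+\int_t^T\!\!\int_E\gamma\,d\tilde\mu\Big)=\sum_k2^{-k}z_k\re e^{2\pi\ii x/z_k-(T-t)\zeta_k}.$$
Fix $(t,x)$ and a large $k$, and choose $h$ by \eqref{osc} for the $k$-th term. Then $h\le2\pi r_k/G(r_k)=2\pi h_k/M_k$. Between $t$ and $t+h$, the $k$-th term changes by at least $e^{-T}2^{-k}z_k$. The earlier terms change by at most $h\sum_{j<k}z_j|\zeta_j|\le4\pi4^{-k}z_k$, and the later ones by at most $2\cdot4^{-k}z_k$. On the other hand,
$$\varpi(h)\le\varpi(h_k)\sqrt{h/h_k}\le2z_k\sqrt{2\pi\,8^{-k}}.$$
So the quotient in the theorem is at least a positive constant times $2^{k/2}$.\qed

\begin{corollary}
{\rm(i)} Let $\frac12<\theta\le1$. The lower value functions of all games satisfying $(\mathbf{H1})$--$(\mathbf{H4})$ with $\kappa_i=\kappa$ are locally $\theta$-H\"older in time on $[0,T)\times\R^n$ if and only if $\sup_{0<r\le1}r^{1/\theta-1}G(r)<\infty$. For $\theta=1$ this means $\kappa\in L^1(\nu)$.

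{\rm(ii)} There is a game satisfying $(\mathbf{H1})$--$(\mathbf{H4})$ whose value function is not H\"older continuous in time of any order above $\frac12$ at any point of $[0,T)\times\R$.
\end{corollary}

\begin{proof}
For (i), combine Theorem \ref{upper} with Theorem \ref{single} for $\varpi(h)=h^\theta$. For (ii), take $\nu(de)=e^{-3}|\log e|^{-2}de$ for marks $e\in(0,\frac12)$, $\kappa=\bar e$ and $\varpi(h)=\sqrt h\,|\log h|^{-2}$. Then $hG(\varpi(h))/\varpi(h)$ is of order $|\log h|^2$.
\end{proof}

\begin{remark}
The function $\gamma$ is a step function of the mark. Replacing $\nu$ by its image under $\gamma$, restricted to nonzero values, gives the same examples with $\gamma(e)=e$ on the support of an atomic L\'evy measure.
\end{remark}

\subsection{Transmission through the coupling}

\begin{theorem}\label{main}
Fix a directed graph on $\M$, numbers $\theta_1,\dots,\theta_m\in(\frac12,1]$, and a regime $i$ with $\vartheta_i<1$. There is a game in dimension $n\le44m$ that satisfies $(\mathbf{H1})$--$(\mathbf{H5})$ with this coupling graph, and whose lower value function satisfies
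\begin{equation}\label{lower}
\limsup_{h\downarrow0}\ h^{-\vartheta_i}\sup_{|x|\le1}|W_i(t+h,x)-W_i(t,x)|>0\qquad\text{for every }t\in[0,T).
\end{equation}
In this game no coefficient depends on time, the drifts and $\rho$ vanish, the diffusion and jump coefficients do not depend on $x$, and only one regime has jumps.
\end{theorem}

Here is the idea. The regime with jumps produces a small, rapid oscillation in time. In the next regime, a component $y$ of the state diffuses tangentially to spheres, so that $|y|^2$ serves as a clock. A coupling coefficient that oscillates with $|y|^2$ at the same frequency produces resonance. Such a coefficient varies too quickly in $y$ to satisfy $(\mathbf{H2})$. We therefore let Player I announce the state, and we add to the payoff a function $\Pi$ through which Player II can punish a false announcement.

We first construct $\Pi$. Write $X\in\R^{44}$ as $X=(y,y_0,y_1^+,y_1^-,\dots,y_6^+,y_6^-)$, where $y\in\R^5$ and the other thirteen blocks lie in $\R^3$. Put
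$$r=|y|^2,\qquad\tau=|X|^2-2|y|^2.$$
Let $\mathbb A$ be the set of symmetric $44\times44$ matrices with $0\le A\le2I$, and let $L_A=\frac12\tr(AD^2)$.

\begin{lemma}\label{guard}
There is a smooth, bounded, Lipschitz function $\Pi:\R^{44}\to\R$ with the following property. For all $X,X'$ with $\min\{|X|,|X'|\}\le2$, there are $A\in\mathbb A$ and $b_0\in[0,2]$ such that:
\begin{enumerate}
\item[\rm(i)] $L_A[\varphi(r,\tau)]=\partial_r\varphi+b_0\partial_\tau\varphi$ at $X$ and at $X'$, for every $\varphi\in C^2$;
\item[\rm(ii)] $L_A\Pi(X)=0$;
\item[\rm(iii)] if $\max\{|X|,|X'|\}\le2$, then $b_0=0$ and $L_A\Pi(X')=-|y-y'|/12$; otherwise $L_A\Pi(X')=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_j=|y_j^+|^2-|y_j^-|^2$ and $Q=(Q_1,\dots,Q_5)$. Let $\varsigma$ be a smooth nondecreasing function of $|y_0|^2$ that equals $|y_0|^2$ up to the value $122$ and is eventually constant. Set
$$\Gamma_0=y\cdot Q+Q_6,\qquad\Gamma_1=|X|^2-|y_0|^2-\varsigma-60,\qquad\Gamma_2=60-2\varsigma.$$
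Let $F(s_0,s_1,s_2)$ be the convolution of $\min\{\max\{s_0,s_1\},s_2\}$ with an even mollifier supported in $[-1,1]^3$. Its partial derivatives $F_0,F_1,F_2$ are nonnegative. We have $F=s_0$ if $s_1+2\le s_0\le s_2-2$, and $F=s_2$ if $s_1\ge s_2+2$. Define
$$\Pi=F(\Gamma_0,\Gamma_1,\Gamma_2).$$
If $|X|\le3$, then $|\Gamma_0|\le36$, $\Gamma_1\le-51$ and $\Gamma_2\ge42$, so $\Pi=\Gamma_0$. If $|X|^2\ge122$, then $\Gamma_1\ge\Gamma_2+2$, so $\Pi=\Gamma_2$ and $F_1=0$. In particular, $\Pi$ is bounded and Lipschitz.

In each block choose a unit vector orthogonal to the corresponding blocks of $X$ and $X'$. In the block $y\in\R^5$, require it to be orthogonal also to $Q(X)$ and $Q(X')$. Let $A$ be block diagonal, each block being a multiple of the projection onto the chosen vector. The multiples are $1$ for $y$, $b_0$ for $y_0$, and $\frac1{12}\pm\frac12b_j$ for $y_j^\pm$. For $b_0\in[0,2]$ and $b_1,\dots,b_6\in[-\frac16,\frac16]$ we have $A\in\mathbb A$.

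At both points, $A$ annihilates the gradients of $r,\tau,\Gamma_0,\Gamma_1,\Gamma_2$. So $L_A$ acts on functions of these quantities by the first-order chain rule. At both points,
$$L_Ar=1,\quad L_A\tau=b_0,\quad L_A\Gamma_0=y\cdot(b_1,\dots,b_5)+b_6,\quad L_A\Gamma_1=2-b_0\varsigma',\quad L_A\Gamma_2=-2b_0\varsigma'.$$
This proves (i).

If both norms are at most $2$, choose a unit vector $\mathbf n$ with $\mathbf n\cdot(y-y')=|y-y'|$. Take $b_0=0$ and $(b_1,\dots,b_6)=\frac1{12}(\mathbf n,-\mathbf n\cdot y)$. Since $\Pi=\Gamma_0$ near both points, (ii) and (iii) hold.

Otherwise take $b_1=\dots=b_6=0$. At the point of norm at most $2$ we have $L_A\Pi=0$ for every $b_0$. At the other point,
$$L_A\Pi=2F_1-b_0\varsigma'(F_1+2F_2).$$
If $F_1=0$ there, take $b_0=0$. If $F_1>0$, the squared norm of that point is less than $122$, so $\varsigma'=1$, and we take $b_0=2F_1/(F_1+2F_2)$.
\end{proof}

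\noindent\textbf{Proof of Theorem \ref{main}.}
Let $j$ attain the maximum in \eqref{expo}, and put $\theta=\theta_j<1$ and $d=d(i,j)$. Rename the regimes on a shortest path from $i$ to $j$ as $d\to d-1\to\dots\to0$. All other regimes are given zero data. The state is
$$x=(\ell,x_0,x_1,\dots,x_d)\in\R\times\R\times(\R^{44})^d.$$
In regime $p$ only $x_p$ will move. The coordinate $\ell$ never moves; it separates the different scales. Constants below do not depend on the index $k$ of the scale.

\medskip
\emph{Step 1: the scales.} Take $\nu(de)=e^{-1-1/\theta}de$ for marks $e\in(0,1]$, and $\kappa=\bar e$. Then $G(r)$ is of order $r^{1-1/\theta}$ as $r\downarrow0$. Lemma \ref{lattice} provides $\gamma,z_k,\zeta_k,\omega_k$, with $z_k$ of order $\omega_k^{-\theta}$. For $0\le p\le d$ put
$$\eps_p=3^{-p}(1-\theta),\qquad R_{k,p}=\omega_k^{-\eps_p},\qquad a_{k,p}=\omega_k^{\eps_p-1}.$$
Pass to a subsequence so that $z_k$ and all $R_{k,p}$ are at most $4^{-k}$. For $p\ge1$ we have $\eps_p<\frac16$, and hence
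\begin{equation}\label{scales}
a_{k,p}=a_{k,p-1}R_{k,p}^2,\qquad a_{k,p-1}\omega_kR_{k,p}^3=1,\qquad a_{k,p-1}\le R_{k,p},\qquad1\le\omega_kR_{k,p}^2\to\infty.
\end{equation}

\emph{Step 2: the intended solution.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $p\ge1$, $R=R_{k,p}$ and $r\ge0$, define
$$c_{k,p}(r)=\chi(r)\big(1+\cos(\omega_kR^2r)\big),\qquad\Psi_{k,p}(r)=R^2\int_r^\infty e^{\zeta_kR^2(r'-r)}c_{k,p}(r')\,dr'.$$
Dropping indices, we have $0\le c\le2$, both functions vanish for $r\ge1$, and
\begin{equation}\label{ode}
\zeta\Psi+R^{-2}\Psi'=-c,\qquad|\Psi|\le CR^2,\qquad|\Psi'|\le C\omega R^4,\qquad|c'|\le C\omega R^2.
\end{equation}
Expanding the cosine and using the Riemann--Lebesgue lemma, we find the resonance
\begin{equation}\label{res}
R_{k,p}^{-2}\Psi_{k,p}(0)\to\frac12\int_0^1\chi(r)dr>0\qquad(k\to\infty).
\end{equation}

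Let $\eta:\R\to[0,1]$ be smooth and supported in $[1,2]$, with $\eta(\frac32)=1$. The functions $\eta_k(\ell)=\eta(4^k\ell)$ have disjoint supports. Define
$$Z_{k,0}=\eta_k(\ell)z_ke^{2\pi\ii x_0/z_k-(T-t)\zeta_k},\qquad Z_{k,p}=Z_{k,p-1}\Psi_{k,p}(r)\chi(\tau),$$
where $r,\tau$ are evaluated at $X=x_p/R_{k,p}$. Since $|X|^2=2r+\tau$, we have $Z_{k,p}=0$ for $|X|^2\ge3$. Induction on $p$, using \eqref{scales} and \eqref{ode}, gives
\begin{equation}\label{Z}
\partial_tZ_{k,p}=\zeta_kZ_{k,p},\qquad|Z_{k,p}|\le C\eta_k(\ell)a_{k,p},\qquad|D_xZ_{k,p}|\le C.
\end{equation}
For the last bound, note that the new derivative, in $x_p$, is at most $Ca_{k,p-1}\omega_kR_{k,p}^3=C$.

With a constant $\Lambda$ to be fixed in Step 3, set $S_p=\sum_k\re Z_{k,p}$ and
$$W_0=S_0,\qquad W_p=S_p+\Lambda\sum_k\eta_k(\ell)R_{k,p}\,\Pi(x_p/R_{k,p})\quad(1\le p\le d).$$
The series converge uniformly. The functions $W_p$ are bounded, continuous, Lipschitz in $x$ uniformly in $t$, and smooth for each fixed $\ell$. The difference $W_p-S_p$ is a Lipschitz function of $x$ alone. We take $\Phi_p=W_p(T,\cdot)$.

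In regime $0$, let $x_0$ jump by $\gamma(e)$, with no drift, diffusion or driver. By the definition of $\zeta_k$, $W_0$ satisfies its equation at every point. Condition $(\mathbf{H5})$ holds with $\kappa_0=\bar e$, and with a zero jump bound in the other regimes.

\medskip
\emph{Step 3: a condition on pairs of points.} Fix $p\ge1$, write $S=S_{p-1}$, and put
$$\mathcal R_A=\partial_tW_p+\tfrac12\tr(AD^2_{x_p}W_p).$$
We claim that, if $\Lambda$ is large, then for any two points $o=(t,x)$ and $o'=(t',x')$ there is $A\in\mathbb A$ with
\begin{equation}\label{pair}
|\mathcal R_A(o)|\le C,\qquad\mathcal R_A(o')\le C,\qquad\mathcal R_A(o')-\mathcal R_A(o)\le C|x-x'|+2\big(S(o)-S(o')\big)^+.
\end{equation}

Let $k$ be the index with $\eta_k(\ell)\ne0$, or $k=1$ if there is none. Let $R=R_{k,p}$ and $X=x_p/R$. Define $k'$ and $X'$ from $o'$ in the same way. If both $|X|^2$ and $|X'|^2$ exceed $3$, then $\partial_tW_p$ vanishes at both points, and $A=0$ works.

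Otherwise take $A$ and $b_0$ from Lemma \ref{guard}. By part (i) of that lemma and \eqref{ode},
\begin{equation}\label{resid}
\mathcal R_A(o)=-S(o)c(r)\chi(\tau)+\frac{b_0}{R^2}\re\big(Z_{k,p-1}(o)\Psi(r)\big)\chi'(\tau)+\frac{\Lambda\eta_k(\ell)}{R}L_A\Pi(X),
\end{equation}
and the corresponding formula holds at $o'$. The last term is zero at $o$ and nonpositive at $o'$. Hence
\begin{equation}\label{small}
|\mathcal R_A(o)|\le C\eta_k(\ell)a_{k,p-1},\qquad\mathcal R_A(o')\le C\eta_{k'}(\ell')a_{k',p-1}.
\end{equation}
This proves the first two bounds in \eqref{pair}. For the third there are three cases.

\emph{Case 1: $k\ne k'$.} Then $\eta_k(\ell')=0$, so $\eta_k(\ell)a_{k,p-1}\le C4^ka_{k,p-1}|\ell-\ell'|\le C|\ell-\ell'|$. The same holds for $k'$, and \eqref{small} suffices.

\emph{Case 2: $k=k'$ and $\max\{|X|,|X'|\}>2$.} Then $|x-x'|\ge(2-\sqrt3)R\ge(2-\sqrt3)a_{k,p-1}$, and again \eqref{small} suffices.

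\emph{Case 3: $k=k'$ and $|X|,|X'|\le2$.} Now $b_0=0$. Write $\hat c(X)=c(r)\chi(\tau)\in[0,2]$. By \eqref{resid},
$$\mathcal R_A(o')-\mathcal R_A(o)=\big(S(o)-S(o')\big)\hat c(X)+S(o')\big(\hat c(X)-\hat c(X')\big)-\frac{\Lambda\eta_k(\ell')}{12R}|y-y'|.$$
By \eqref{scales}, \eqref{ode} and \eqref{Z}, the middle term is at most
$$C\eta_k(\ell')a_{k,p-1}\big(\omega_kR^2|y-y'|+|X-X'|\big)\le\frac{C\eta_k(\ell')}{R}|y-y'|+C|x-x'|.$$
This constant $C$ does not depend on $\Lambda$. Choosing $\Lambda\ge12C$ for all $p$ proves \eqref{pair}.

\medskip
\emph{Step 4: the game in regime $p\ge1$.} Recall that $W_{p-1}-S_{p-1}$ is a Lipschitz function of $x$. So by \eqref{pair} there is a constant $C_0$ such that, with
$$P_o(x',a)=\min\big\{C_0,\ C_0|x-x'|+2(W_{p-1}(o)-a)^+\big\},$$
each pair $o,o'$ admits $A\in\mathbb A$ satisfying
\begin{equation}\label{pair2}
|\mathcal R_A(o)|\le C_0,\qquad\mathcal R_A(o')-\mathcal R_A(o)\le P_o\big(x',W_{p-1}(o')\big).
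\end{equation}
Put
$$V_p=\mathbb A\times[-C_0,C_0],\qquad\mathcal C_o=\{(A,g)\in V_p:\ \mathcal R_A(o)+g=0\}.$$
The set $\mathcal C_o$ is nonempty, compact and convex. Let $U_p$ be the closure of the set of all pairs $(\mathcal C_o,P_o)$, for the Hausdorff metric in the first entry and locally uniform convergence in the second. By the theorems of Blaschke and Arzel\`a--Ascoli, $U_p$ is a compact metrizable space.

For $u=(\mathcal C,P)\in U_p$ and $v\in V_p$, let $(A,g)$ be the point of $\mathcal C$ nearest to $v$ in the Euclidean norm. It is unique by convexity, and therefore continuous in $(u,v)$. Let $\sigma_p(u,v)$ be $A^{1/2}$ on the block $x_p$ and zero on the other coordinates, and let
$$f_p(x,a,u,v)=g-P(x,a_{p-1}).$$
There is no drift and there are no jumps. The driver is continuous, bounded, uniformly Lipschitz in $(x,a)$, and nondecreasing in $a_{p-1}$. Take $U=\prod_pU_p$ and $V=\prod_pV_p$, with singletons if $d=0$. Then $(\mathbf{H1})$--$(\mathbf{H5})$ hold, and the given graph is a coupling graph.

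As $v$ varies, $(A,g)$ runs through all of $\mathcal C$. At a point $o'$, the left-hand side of the $p$-th equation of \eqref{sys} is therefore
$$\sup_{(\mathcal C,P)\in U_p}\ \min_{(A,g)\in\mathcal C}\Big\{\mathcal R_A(o')+g-P\big(x',W_{p-1}(o')\big)\Big\}.$$
The minimum is $0$ for $(\mathcal C_{o'},P_{o'})$. By \eqref{pair2} it is at most $0$ for every $(\mathcal C_o,P_o)$, and by continuity for every element of $U_p$. So the equation holds at every point.

\medskip
\emph{Step 5: conclusion.} The equations involve neither derivatives nor jumps in $\ell$, and $\W$ is smooth in the other variables. Hence $\W$ is a viscosity solution. By Theorems \ref{rep} and \ref{upper}, it is the lower value function.

At $x^{(k)}=(\frac32\,4^{-k},0,\dots,0)$ we have
$$W_d(t,x^{(k)})=\mathrm{const}+\re\Big(e^{-(T-t)\zeta_k}z_k\prod_{p=1}^d\Psi_{k,p}(0)\Big).$$
By \eqref{scales} and \eqref{res}, the modulus of $z_k\prod_p\Psi_{k,p}(0)$ is of order $a_{k,d}=\omega_k^{-\vartheta_i}$. By \eqref{osc}, an increment at least of this order occurs for some $h\le2\pi/\omega_k$. This proves \eqref{lower}.\qed

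\begin{remark}
We do not know whether \eqref{expo} remains optimal in a fixed low dimension, with a single player, or when all jump laws are symmetric.
\end{remark}

\subsection{The upper value function}

\begin{theorem}
Theorem \ref{upper} holds for the system with $\inf_v\sup_u$. Theorems \ref{single} and \ref{main} hold with the upper value function in place of the lower one.
\end{theorem}

\begin{proof}
The order of $\sup$ and $\inf$ enters Section 3 only through Lemma \ref{double}. Its proof bounds the difference of two Hamiltonians by a supremum over $(u,v)$, which is valid for either order. The example of Theorem \ref{single} has no controls. In the example of Theorem \ref{main}, exchange the two players, and replace $\Phi_p$ by $-\Phi_p$ and $f_p(x,a)$ by $-f_p(x,-a)$. The assumptions are preserved, and $-\W$ solves the resulting $\inf\sup$ system.
\end{proof}

\section{Appendix: Proof of Lemma \ref{double}}

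We use two facts about a semiconvex function on a closed ball; see \cite[Theorem A.2, and Lemma A.3 with its proof]{CIL}. First, it is twice differentiable almost everywhere (Alexandrov). Second, suppose that its maximum exceeds its maximum on the boundary. Then, for each $\alpha>0$, the points that maximize it over the ball after subtraction of some linear function of norm at most $\alpha$ form a set of positive measure (Jensen).

\medskip
\emph{Step 1: regularization.} Adding to $\phi$ the fourth power of the distance to $(t,\x)$, we may assume that the maximum is strict on a small closed ball $\mathcal O$ centred there. Regard $\Omega^l=W^l_i(t^l,x^l)$ as a function of $(t,x^l)$. It satisfies the $i$-th equation with the Hamiltonian evaluated at time $t^l$ and multiplied by $c_l$.

Let $\Omega^1_\alpha$ be the quadratic sup-convolution of $\Omega^1$ in $(t,x^1)$, with parameter $\alpha$, taken over a compact neighbourhood of the projection of $\mathcal O$. Let $\Omega^2_\alpha$ be the corresponding inf-convolution of $\Omega^2$. They converge uniformly to $\Omega^1,\Omega^2$ as $\alpha\downarrow0$.

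By the two facts above, after subtraction of a linear function of norm at most $\alpha$, the function $\Omega^1_\alpha-\Omega^2_\alpha-\phi$ attains its maximum over $\mathcal O$ at a point $(t_\alpha,\x_\alpha)$ where both convolutions are twice differentiable. These points tend to $(t,\x)$. The derivatives there satisfy
\begin{equation}\label{jets}
\partial_t\Omega^1_\alpha-\partial_t\Omega^2_\alpha\to\partial_t\phi(t,\x),\qquad D\Omega^l_\alpha\to p^l,\qquad
\begin{pmatrix}D^2\Omega^1_\alpha&0\\0&-D^2\Omega^2_\alpha\end{pmatrix}\le D^2\phi(t_\alpha,\x_\alpha).
\end{equation}

\emph{Step 2: the viscosity inequalities.} Let $(\hat t,\hat x)$ attain the supremum that defines $\Omega^1_\alpha(t_\alpha,x^1_\alpha)$. Then $(\hat t,\hat x)\to(t,x^1)$. For $(s,\xi)$ in a neighbourhood of $0$ that does not depend on $\alpha$,
$$\Omega^1(\hat t+s,\hat x+\xi)-\Omega^1(\hat t,\hat x)\le\Omega^1_\alpha(t_\alpha+s,x^1_\alpha+\xi)-\Omega^1_\alpha(t_\alpha,x^1_\alpha).$$
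So the second-order Taylor polynomial of the right-hand side, plus $\alpha(s^2+|\xi|^2)$, is a test function for $\Omega^1$ at $(\hat t,\hat x)$. Moreover, by maximality over $\mathcal O$, the right-hand side at $s=0$ is at most $D\Omega^1_\alpha\cdot\xi+C|\xi|^2$, with $C$ independent of $\alpha$.

Fix a small $\delta$, and write the inequality of Definition \ref{visc} with a cutoff $\delta'<\delta$. Use the last bound for $\delta'\le|e|<\delta$, together with the monotonicity and Lipschitz continuity of $f_i$ in $k$. Then let $\delta'\downarrow0$. We obtain the subsolution inequality at $(\hat t,\hat x)$, with the derivatives of $\Omega^1_\alpha$ and with both integrals restricted to $|e|\ge\delta$, up to the error
$$C\Big(\alpha+\int_{|e|<\delta}\bar e^2\,\nu(de)\Big).$$
The supersolution inequality for $\Omega^2$ follows in the same way.

\medskip
\emph{Step 3: the limit.} Subtract the two inequalities, and bound the difference of the Hamiltonians by the supremum over $(u,v)$ of the difference of their arguments. By \eqref{jets}, the second-order terms are at most $\frac12\tr(\Sigma\Sigma^*D^2\phi)$, evaluated at the approximating points.

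Since $\nu(\{|e|\ge\delta\})<\infty$, dominated convergence shows that the remaining terms are jointly continuous in the points, the gradients and $(u,v)$. They therefore converge, uniformly on $U\times V$, as $\alpha\downarrow0$. This gives
$$0\le\partial_t\phi+\sup_{u,v}(I_1+I_2+I_3)+C\int_{|e|<\delta}\bar e^2\,\nu(de).$$
Letting $\delta\downarrow0$ proves the lemma.\qed

\end{document}
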